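# A Single-Trajectory Characterization of Sufficient Variability in Gaussian LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajendran et al. (2024) propose to identify a Gaussian Linear Time-Invariant (LTI) system with hidden inputs by changing the input variances across environments. We ask how the variances must change *in time* when all environments run on one system that is never reset. We answer this for every bounded variance schedule, over the class of stable, left-invertible systems with $n$ states, $m$ inputs and unknown noise covariances. Identification is possible if and only if no combination of at most two variance sequences, lagged by at most $n-m$ steps, is constant up to a square-summable error. The minimax squared error after $T$ steps is of order $1/(1+V_T)$, where $V_T$ is an explicit measure of this pairwise variability. The constants depend on neither $T$ nor the schedule. In particular, if $n>m$, the best error with $N$ switches of environment is of order $1/N$, however many samples are collected. Three environments attain this rate, and feedback cannot improve it.

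**Keywords:** LTI systems, identifiability, experiment design, Independent Component Analysis, persistent excitation, minimax rates

## 1 Introduction

An experimenter can sometimes set the intensity of a random excitation without being able to record the excitation itself. The system must then be learned from its outputs and the chosen intensities. This problem lies between system identification, where inputs are usually recorded, and Independent Component Analysis (ICA), where they are neither recorded nor chosen.

Rajendran et al. (2024) study it for Gaussian LTI systems. They call a choice of input variances an *environment*, and they propose a rank condition under which a set of environments is sufficiently variable. Their guarantee concerns the distribution of a trajectory started from rest, which one learns by restarting the system many times.

Many systems cannot be restarted. The environments then follow one another along a single trajectory, and the design is a *schedule* of variances. A condition on the set of environments does not say how often, how abruptly or in what order they should change. We therefore ask: **which schedules identify the system from one trajectory, and how accurately?**

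For recorded inputs, the corresponding question is answered by persistent excitation (Willems et al., 2005; Shakouri et al., 2025). For hidden inputs, the closest results we know treat periodic schedules (Giannakis and Serpedin, 1998) or mixtures without dynamics (Pham and Cardoso, 2001; Bi et al., 2026). Our contributions are:

- We determine the minimax error, up to constants, for every schedule and horizon (Thm. 4). A least-squares estimator attains it.
- We give a necessary and sufficient condition for a schedule to identify all stable, left-invertible systems of a given order (Thm. 5). Nothing is assumed about the location of their zeros.
- We show that, with more states than inputs, accuracy is limited by the number of switches (Cor. 6). This remains true when the variances are chosen adaptively (Thm. 8).

## 2 Background

**LTI systems.** We use the model of Rajendran et al. (2024), with $n,m,p$ for their $d_x,d_u,d_y$. All norms $\|\cdot\|$ without a subscript are Euclidean (Frobenius).

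**Definition 1 (Gaussian LTI system).** A system $\theta=(A,B,C,P,Q,R)$ has state $x_t\in\mathbb R^n$, hidden input $u_t\in\mathbb R^m$ and output $y_t\in\mathbb R^p$, with

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t .$$

The variables $x_0\sim\mathcal N(0,P)$, $w_t\sim\mathcal N(0,Q)$, $v_t\sim\mathcal N(0,R)$ and $u_t\sim\mathcal N(0,\operatorname{diag}(s_{1,t},\dots,s_{m,t}))$ are independent. The covariances $P,Q,R$ may be singular.

We collect the Markov parameters $G_k=CA^kB$ in

$$G(\zeta)=\sum_{k\ge0}G_k\zeta^k=C(I-\zeta A)^{-1}B.$$

The usual transfer function is $H(z)=z^{-1}G(z^{-1})$. A realization is minimal if and only if it is controllable and observable. The minimal state dimension is at least the degree, as a rational function, of every minor of $\zeta G(\zeta)$ (Kailath, 1980).

**Assumption 2 (System properties).** The spectral radius of $A$ is less than one, and $G$ is left invertible: $G(\zeta)$ has rank $m$ for some $\zeta$.

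Left invertibility forces $m\le\min(n,p)$. It is weaker than invertibility of $CB$, which the proof of Rajendran et al. uses.

For uniform bounds, let $\Theta_\kappa$ be the compact set of systems whose six matrices have norm at most $\kappa$, whose $A$ has spectral radius at most $1-1/\kappa$, and which satisfy $\max_{|\zeta|=1}\sigma_{\min}(G(\zeta))\ge1/\kappa$. Every system satisfying Assum. 2 lies in $\Theta_\kappa$ for all large $\kappa$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants that depend only on $n,m,p,\kappa$.

**Identifiability.** The sign of a centered Gaussian input cannot be identified, so we use the distance

$$\operatorname{dist}(G,\tilde G)^2=\min_{S=\operatorname{diag}(\pm1)}\sum_{k\ge0}\|\tilde G_k-G_kS\|^2 .$$

For minimal systems, distance zero determines $(A,B,C)$ up to similarity and these signs.

**Indistinguishable systems.** We use three standard facts about the Kullback–Leibler divergence (KL).

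- If two systems at distance $\delta$ have $\mathrm{KL}\le1/2$, every estimator has mean squared error at least $\delta^2/16$ at one of them. This is Le Cam's two-point bound (Tsybakov, 2009).
- If the divergence between the laws of $(y_1,\dots,y_T)$ is bounded in $T$, the likelihood ratios are uniformly integrable. The first law of the infinite trajectory is then absolutely continuous with respect to the second.
- For centered Gaussians with covariances $\Sigma,\Sigma'\succeq I$, the divergences in the two directions sum to

$$\tfrac12\operatorname{tr}\big[\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\big]\le\tfrac12\|\Sigma-\Sigma'\|^2. \tag{1}$$

## 3 Main Results

### 3.1 Intuition

Consider the two scalar systems

$$y_{t+1}=u_t-\tfrac12u_{t-1},\qquad y_{t+1}=-\tfrac12u_t+u_{t-1}.$$

They have the same covariances at every nonzero lag. Their variances differ by $\frac34(s_t-s_{t-1})$. The two covariance matrices therefore differ only at the moments when the environment changes.

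There is a similar ambiguity between inputs. If $s_{i,t}=s_{j,t-k}$, a system can rotate the pair $(u_{i,t},u_{j,t-k})$ without changing its distribution. Storing the older input takes $k$ states, and a left-invertible system has only $n-m$ states to spare.

We show that relations between two variance sequences, within this many lags, are the only obstruction.

### 3.2 Setting

The schedule $s_{i,t}\in[0,1]$ is known and, until §3.5, deterministic. We observe $y_1,\dots,y_T$ with $T\ge2n$. All of $\theta$ is unknown. Put

$$\ell=n-m.$$

Let $\mathring s_i\in\mathbb R^T$ be $(s_{i,0},\dots,s_{i,T-1})$ minus its average. Let $\tau$ be the cyclic delay, $(\tau f)_t=f_{t-1 \bmod T}$.

**Definition 3 (Pairwise variability).** The lagged variability matrix $\Delta_T$ has the $m(\ell+1)$ columns $\tau^k\mathring s_i$, for $1\le i\le m$ and $0\le k\le\ell$. The pairwise variability is

$$V_T=\min\big\{\|\Delta_Ta\|^2:\ \|a\|=1,\ a\text{ has at most two nonzero entries}\big\}.$$

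Computing $V_T$ only requires the eigenvalues of $2\times2$ Gram matrices. It can be of order $T$ even when $\Delta_T$ has many columns and rank two.

### 3.3 Main identifiability result

**Theorem 4 (Minimax error of an arbitrary schedule).** There is $\kappa_0=\kappa_0(n,m,p)$ such that, for every $\kappa\ge\kappa_0$, every schedule and every $T\ge2n$,

$$\inf_{\hat G}\ \sup_{\theta\in\Theta_\kappa}\ \mathbb E_\theta\operatorname{dist}(G,\hat G)^2\ \asymp\ \frac1{1+V_T}.$$

The lower bound already holds for controllable and observable systems started from rest.

*Proof (sketch).* Centering in time removes the contribution of the noise to the output covariance. What remains is $GDG^*$, where $D$ is the diagonal matrix of centered variances and $G$ acts by convolution.

Suppose that $GDG^*\approx\tilde GD\tilde G^*$. Apply a left inverse of $G$ on one side and a left inverse of $\tilde G$ on the other. This gives $DW^*\approx UD$ for two filters $U,W$, and each scalar diagonal of this equation involves only two variance sequences. Hence $V_T$ controls the filter coefficients at lags up to $\ell$. Each left inverse has a common denominator of degree at most $\ell$, which lets us control all other coefficients.

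For the lower bound, we turn the pair that attains $V_T$ into a curve of nearly indistinguishable systems. The full proof is in Appxs. B.1–B.3. ∎

We say that an infinite schedule has a *two-term relation* if there are a nonzero array $(a_{ik})$ with at most two nonzero entries, and a constant $\gamma$, such that

$$\sum_{t\ge\ell}\Big(\sum_{i=1}^m\sum_{k=0}^{\ell}a_{ik}\,s_{i,t-k}-\gamma\Big)^2<\infty .$$

**Theorem 5 (Necessary and sufficient variability).**

1. If the schedule has no two-term relation, then $V_T\to\infty$. One sequence of estimators is then consistent for every system satisfying Assum. 2.
2. If it has one, then $V_T$ is bounded. There are then two controllable and observable systems satisfying Assum. 2, at positive distance, whose infinite output trajectories have mutually absolutely continuous laws. No estimator is consistent at both.

The proof is in Appx. B.4. We next apply Thm. 4 to schedules that switch between environments.

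**Corollary 6 (The number of switches sets the rate).** Let $n>m$.

1. For every schedule and every input $i$,
$$2V_T\le1+\sum_{t=1}^{T-1}(s_{i,t}-s_{i,t-1})^2.$$
With at most $N$ switches, the minimax error is therefore $\gtrsim1/(1+N)$ for every $T$.
2. Fix variance vectors $s^0,s^1,s^2\in[0,1]^m$ such that the planar vectors $(s^1_i-s^0_i,\ s^2_i-s^0_i)$, $i\le m$, are nonzero and pairwise nonparallel. Visit them cyclically, with $N$ switches and with every visit longer than $\ell$ steps. The minimax error is then $\asymp1/(1+N)$, with constants that also depend on the three vectors.

*Proof.* For the first claim, use the coefficients $(1,-1)/\sqrt2$ on the columns $\mathring s_i$ and $\tau\mathring s_i$.

For the second, it suffices to bound $f=\alpha\mathring s_i+\beta\tau^k\mathring s_j$ from below, where $\alpha^2+\beta^2=1$, $0\le k\le\ell$ and $(j,k)\ne(i,0)$. We have $\|f\|\ge\frac12\|f-\tau f\|$.

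Suppose the variances jump by $(J_1,\dots,J_m)$ at time $t$. If $k\ge1$, then $f-\tau f$ equals $\alpha J_i$ at time $t$ and $\beta J_j$ at time $t+k$. If $k=0$, it equals $\alpha J_i+\beta J_j$ at time $t$. The jumps of an input at two consecutive switches are the image of its planar vector under one of three fixed invertible maps. Thus any two consecutive switches contribute at least a positive constant to $\|f-\tau f\|^2$, and $V_T\gtrsim\lfloor N/2\rfloor$. ∎

Three is the smallest possible number of environments when $m\ge2$. With only two, $\mathring s_1$ and $\mathring s_2$ are parallel, so $V_T=0$.

### 3.4 Learning method

We fit the time variation of lagged output products. Let $D_t=\operatorname{diag}(\mathring s_{1,t},\dots,\mathring s_{m,t})$, extended to all $t\in\mathbb Z$ with period $T$. For $0\le t<T$ and $0\le k<2n$, put

$$K_G[k]_t=\sum_{l\ge0}G_{l+k}D_{t-k-l}G_l^\top,\qquad Z[k]_t=\begin{cases}y_{t+1}y_{t+1-k}^\top,&t\ge k,\\0,&t<k.\end{cases}$$

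The estimator is any measurable minimizer

$$\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta_\kappa}\ \sum_{k=0}^{2n-1}\big\|Z[k]-K_G[k]\big\|^2. \tag{2}$$

The objective does not involve $P,Q,R$. The following deterministic inequality is the main step of the analysis.

**Lemma 7 (Stability).** For all $\theta,\tilde\theta\in\Theta_\kappa$,

$$V_T\operatorname{dist}(G,\tilde G)^2\ \lesssim\ \sum_{k=0}^{2n-1}\big\|K_G[k]-K_{\tilde G}[k]\big\|^2 .$$

The inequality is global, and it allows zeros on the unit circle. We prove it in Appx. B.1. In Appx. B.2 we show that its right side has bounded expectation at $\tilde\theta=\hat\theta$.

### 3.5 Adaptive experiments

An active experimenter might wait for an informative moment before switching. We show that this does not improve the rate.

A *policy* chooses the variances at time $t$ as a possibly randomized function of $y_1,\dots,y_t$. Given a system $\theta$ and $|a|<1$, let $\theta_a$ be the system whose first input passes through the all-pass filter $(\zeta-a)/(1-a\zeta)$ before entering $\theta$. This adds one state, which we start from $\mathcal N(0,1)$. For $a=0$ the filter is a unit delay.

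**Theorem 8 (Feedback does not help).** Let $\theta$ be any system. Suppose a policy uses variances in $[\sigma,1]$, with $\sigma>0$, and always satisfies $\sum_{t\ge1}(s_{1,t}-s_{1,t-1})^2\le N$. Let $\mathbb P$ and $\mathbb P_a$ be the laws of the infinite record of outputs and variances under $\theta$ and $\theta_a$. Then

$$\mathrm{KL}(\mathbb P_a\|\mathbb P)\le\frac{c_\sigma(1+N)}{(1-a^2)^2},\qquad \mathrm{KL}(\mathbb P_a\|\mathbb P_0)\le\frac{c_\sigma a^2(1+N)}{(1-a^2)^2},$$

where $c_\sigma$ depends only on $\sigma$. Consequently, if $n>m$ and $\kappa$ is large enough, the minimax error over $\Theta_\kappa$ under any such policy is at least $c'_\sigma/(1+N)$, even with infinitely many observations.

The proof is in Appx. B.5. The first bound shows that, for every system, finitely many switches cannot establish with certainty whether an actuator contains an all-pass filter. For $G=1-\zeta/2$ and $a=1/2$, the two transfer functions are those of §3.1.

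## 4 Examples

**As many states as inputs.** If $n=m$, then $\ell=0$, and $V_T$ does not depend on the order in which the variances are applied. Three segments of equal length, with environments as in Cor. 6, give $V_T\asymp T$. The synthetic experiments of Rajendran et al. (2024) all have $n=m$. With one more state, the same schedule has bounded $V_T$.

**Slowly drifting variance.** Let $m=1$ and $n\ge2$. All columns of $\Delta_T$ have the same norm, so

$$V_T=\tfrac12\min_{1\le k<n}\ \min_{\pm}\ \|\mathring s\pm\tau^k\mathring s\|^2 .$$

Take $s_t=\frac12+\frac14\sin(t^\alpha)$ with $0<\alpha<1$. The terms with a plus sign are of order $T$, while

$$s_t-s_{t-k}=\tfrac14\alpha k\,t^{\alpha-1}\big(\cos(t^\alpha)+o(1)\big).$$

Hence $1+V_T\asymp\sum_{1\le t<T}t^{2\alpha-2}$, with constants that also depend on $\alpha$.

| Exponent | Order of the minimax squared error |
|---|---|
| $\alpha<1/2$ | $1$ |
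| $\alpha=1/2$ | $1/\log T$ |
| $\alpha>1/2$ | $T^{1-2\alpha}$ |

All these schedules sweep through the same range of environments infinitely often.

**Periodic variance.** For $m=1$ and $n\ge2$, a periodic schedule identifies every system exactly when, after centering, no shift by $1,\dots,n-1$ steps maps it to itself or to its negative. The single sinusoid $s_t=\frac12+\frac14\cos(\pi t/n)$ suffices.

**Unknown process noise.** Take three environments with variances $(c_e,c_e+\frac12)$, for distinct $c_e\in(0,\frac12]$. The variability matrix of Rajendran et al., whose entries are differences of precisions, has full column rank. Yet $\mathring s_1=\mathring s_2$, so $V_T=0$ for every schedule of these environments. The difference comes from the process noise, which they absorb into the input and we leave unknown.

## 5 Related work

**Blind channel identification.** Cyclostationary second moments are known to carry phase information (Tong et al., 1994). Serpedin and Giannakis (1998) create cyclostationarity by periodic modulation. They identify scalar finite impulse response channels in stationary noise, whatever their zeros, and give necessary and sufficient conditions in that setting. Giannakis and Serpedin (1998) identify scalar ARMA channels of moving-average order $q$ from at least $q+1$ nonzero cycles. Bölcskei et al. (2002) use periodic precoding with several antennas, and Rahbar et al. (2004) treat quasistationary sources. These identifiability results assume that the relevant second moments are available. Our schedules need not repeat, so whether those moments can be learned is part of the question.

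**ICA with changing variances.** For instantaneous mixtures, pairwise nonproportional variance profiles are the classical identifiability condition (Pham and Cardoso, 2001). The underlying algebra also appears in the uniqueness of tensor decompositions (Leurgans et al., 1993) and in the sensitivity analysis of joint diagonalization (Afsari, 2008). Step 2 of our proof of Lem. 7 is a convolutive form of that argument. Bi et al. (2026) obtain minimax rates for the instantaneous Gaussian problem, including their dependence on dimension. Rathod et al. (2026) combine temporal and environmental heterogeneity for instantaneous causal models. The lag window and the switching bound do not arise in these models.

**Persistent excitation.** Willems et al. (2005) show that a recorded input with a full-rank Hankel matrix of sufficient depth is informative for every controllable system of a given order. Shakouri et al. (2025) prove the converse. Thm. 5 is a result of the same kind for inputs known only through their variances.

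**Equivalence of Gaussian measures.** The role of square summability goes back to Kakutani (1948), Feldman (1958) and Hájek (1958), whose criteria compare two given laws. We determine the schedules under which all pairs of distinct systems are separated.

## 6 Discussion

**Limitations.** The schedule must be known. We have not optimized the dependence of the constants on the dimensions and on $\kappa$, and we do not claim that the nonconvex problem (2) can be solved efficiently. Thms. 4 and 5 concern a whole class of systems. A particular system can be easier to learn, as can a class restricted by prior knowledge such as minimum phase.

Left invertibility cannot simply be dropped. If $s_{3,t}=s_{1,t}+s_{2,t}$, the single-output systems $(g,g,h)$ and $(h,h,g)$ have the same output law, although $V_T$ can be of order $T$.

**Extensions to related works.** As in the blind channel literature, the noise may be colored. Adding independent stationary Gaussian output noise with bounded spectral density changes only the constants in Appx. B.2, so the upper bound still holds.

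**Conclusion.** Along one trajectory, sufficient variability is a condition on pairs of variance sequences at lags up to $n-m$. The quantity $V_T$ decides whether identification is possible and gives the optimal rate. It is therefore a natural criterion for designing the schedule.

## Appendix A. Linear Time-Invariant systems

Throughout the appendices, $\kappa\ge2$ and $r=1-1/\kappa$. Superscripts $ij$ denote matrix entries.

### A.1 Linear recurrences

**Lemma 9.** Let a vector sequence $(f_k)_{k\ge0}$ satisfy a linear recurrence whose monic characteristic polynomial has degree at most $k_0$ and roots of modulus at most $r_0$. If $\rho>0$ and $\rho r_0<1$, then

$$\sum_{k\ge0}\rho^k\|f_k\|\le\Big(\frac2{1-\rho r_0}\Big)^{k_0}\sum_{k<k_0}\rho^k\|f_k\|.$$

*Proof.* Adding roots at zero, we may assume there are exactly $k_0$ roots $\lambda_j$. Then $\prod_j(1-\lambda_j\zeta)\sum_kf_k\zeta^k$ is a polynomial of degree less than $k_0$, so it involves only $f_0,\dots,f_{k_0-1}$. The norm $\sum_k\rho^k\|f_k\|$ is submultiplicative. Each factor $1-\lambda_j\zeta$ has norm at most $2$, and its inverse has norm at most $(1-\rho r_0)^{-1}$. ∎

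By Cayley–Hamilton, every system in $\Theta_\kappa$ therefore satisfies

$$\sum_{k\ge0}r^{-k/2}\|A^k\|\lesssim1. \tag{3}$$

On the disc $|\zeta|\le r^{-1/2}$ we have $\|G(\zeta)\|\lesssim1$ and $|\det(I-\zeta A)|\asymp1$.

### A.2 Left inverses

For a matrix Laurent series $F=\sum_{k\in\mathbb Z}F_k\zeta^k$, write $|F|_\rho=\sum_k\rho^k\|F_k\|$. We invert $G$ and $\tilde G$ on two circles of reciprocal radii, chosen to avoid their zeros.

**Lemma 10.** For $\theta,\tilde\theta\in\Theta_\kappa$, there are $\rho\in[1,r^{-1/4}]$ and real Laurent series $L,\tilde L$ with

$$LG=\tilde L\tilde G=I,\qquad |L|_\rho+|\tilde L|_{1/\rho}\lesssim1 .$$

Moreover, $U=L\tilde G$ and $W=\tilde LG$ satisfy, for each pair $i,j$,

$$\sum_{k\ge1}\rho^{-k}|U^{ij}_{-k}|\lesssim\sum_{k=1}^{\ell}|U^{ij}_{-k}|,\qquad \sum_{k\ge1}\rho^{k}|W^{ij}_{-k}|\lesssim\sum_{k=1}^{\ell}|W^{ij}_{-k}|. \tag{4}$$

*Proof.* By the Cauchy–Binet formula, there are a matrix $\Pi$ selecting $m$ rows and a point $\zeta_0$ on the unit circle with $|\det\Pi G(\zeta_0)|\gtrsim1$. Put

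$$q(\zeta)=\det(I-\zeta A)\det\Pi G(\zeta)=\det\begin{pmatrix}I-\zeta A&-B\\ \Pi C&0\end{pmatrix}.$$

Each nonzero term of the last determinant contains $m$ entries of $B$, $m$ entries of $\Pi C$ and $n-m$ entries of $I-\zeta A$. Thus $\deg q\le\ell$, and $|q(\zeta_0)|\gtrsim1$. Define $\tilde q$ in the same way.

Split $[0,\frac14\log(1/r)]$ into $2\ell+1$ intervals of equal length $4\eta$. Consider the numbers $\log|\lambda|$ for nonzero roots of $q$, and $-\log|\lambda|$ for nonzero roots of $\tilde q$. There are at most $2\ell$ of them, so they miss the interior of some interval. Let $\log\rho$ be its midpoint.

On the annulus $\rho e^{-\eta}\le|\zeta|\le\rho e^{\eta}$, every root $\lambda$ of $q$ satisfies

$$|\zeta-\lambda|\ge(1-e^{-\eta})\max(|\zeta|,|\lambda|)\gtrsim|\zeta_0-\lambda|.$$

Hence $|q|\gtrsim1$ on this annulus, and

$$L=(\Pi G)^{-1}\Pi=q^{-1}\det(I-\zeta A)\operatorname{adj}(\Pi G)\,\Pi$$

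has norm $\lesssim1$ there. Cauchy's estimates give $\rho^k\|L_k\|\lesssim e^{-\eta|k|}$, so $|L|_\rho\lesssim1$.

Let $q_-$ be the monic factor of $q$ that contains its roots in $|\zeta|<\rho$. These roots have modulus at most $\rho e^{-2\eta}$. The function $q_-U$ is holomorphic near the closed disc $|\zeta|\le\rho$, so its coefficients of negative index vanish. This says that each sequence $U^{ij}_{-1},U^{ij}_{-2},\dots$ satisfies the recurrence with characteristic polynomial $q_-$. Lem. 9 with weight $1/\rho$ gives the first inequality in (4).

The same argument on the circle of radius $1/\rho$ gives the claims about $\tilde L$ and $W$. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 7

We work with doubly infinite block matrices $X$ that satisfy $X_{t+T,t'+T}=X_{t,t'}$. Write $X[k]=(X_{t,t-k})_{t=0}^{T-1}$ for the $k$th diagonal, and put $\|X\|_\rho=\sum_{k\in\mathbb Z}\rho^k\|X[k]\|$.

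We identify a Laurent series $F$ with the block Toeplitz matrix $(F_{t-t'})$. The transpose $F^*$ of this matrix has $k$th coefficient $F_{-k}^\top$. Since $\tau$ is an isometry,

$$\|F X\tilde F^*\|_\rho\le|F|_\rho\,\|X\|_\rho\,|\tilde F|_{1/\rho}. \tag{5}$$

The same bound shows that all products below converge absolutely, so they are associative.

Let $D$ be block diagonal with blocks $D_t$. The diagonals of $GDG^*$ are the arrays $K_G[k]$ of §3.4. We may assume $V_T>0$. Take $\rho,L,\tilde L,U,W$ from Lem. 10, and put

$$E=GDG^*-\tilde GD\tilde G^*,\qquad e^2=\sum_{k=0}^{2n-1}\|E[k]\|^2,\qquad \delta=\frac e{\sqrt{V_T}},\qquad \nu_i=\|\mathring s_i\|.$$

Note that $\nu_i\ge\sqrt{V_T}$, so $e\le\nu_i\delta$ for every $i$.

**Step 1: the first $2n$ diagonals control $E$.** For $k\ge0$,

$$(GDG^*)_{t+k,t}=CA^k\sum_{l\ge0}A^lBD_{t-l}G_l^\top .$$

The sequence $k\mapsto(E_{t+k,t})_{t=0}^{T-1}$ therefore satisfies the recurrence given by the product of the characteristic polynomials of $A$ and $\tilde A$. Its $k$th term has norm $\|E[k]\|=\|E[-k]\|$. Lem. 9 gives $\|E\|_\rho\lesssim e$.

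**Step 2: short lags.** Define

$$M=LE\tilde L^*=DW^*-UD.$$

By (5), $\|M\|_\rho\lesssim e$. The entries of its diagonals are

$$M[k]^{ij}=W^{ji}_{-k}\,\mathring s_i-U^{ij}_k\,\tau^k\mathring s_j. \tag{6}$$

Suppose $|k|\le\ell$ and $(j,k)\ne(i,0)$. After applying $\tau^{-k}$ if $k<0$, the right side of (6) is a combination of two columns of $\Delta_T$ with different indices. Hence

$$|U^{ij}_k|\lesssim\delta\qquad\text{for }|k|\le\ell,\ (j,k)\ne(i,0). \tag{7}$$

For $k=0$ and $i=j$, equation (6) gives

$$|W_0^{ii}-U_0^{ii}|\lesssim\delta. \tag{8}$$

**Step 3: all lags.** For negative lags, (4) and (7) give $\sum_{k<0}\rho^k|U_k^{ij}|\lesssim\delta$.

For positive lags we argue entry by entry, because the ratios $\nu_i/\nu_j$ need not be bounded. For $1\le k\le\ell$, (6) and (7) give

$$\nu_i|W^{ji}_{-k}|\le\|M[k]\|+\nu_j|U^{ij}_k|\lesssim\nu_j\delta .$$

Now use (6) for all $k\ge1$, followed by the second inequality in (4):

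$$\nu_j\sum_{k\ge1}\rho^k|U_k^{ij}|\le\|M\|_\rho+\nu_i\sum_{k\ge1}\rho^k|W^{ji}_{-k}|\lesssim\nu_j\delta .$$

Let $\Lambda$ be the diagonal part of $U_0$. We have shown that $|U-\Lambda|_\rho\lesssim\delta$. Also $\|\Lambda\|\le|U|_\rho\lesssim1$.

**Step 4: conclusion.** Since $E\tilde L^*=GDW^*-\tilde GD$,

$$(\tilde G-GU)D=GM-E\tilde L^* .$$

The right side has $\|\cdot\|_\rho$-norm $\lesssim e$. Every Laurent series $F$ satisfies $\|FD\|_\rho\ge\sqrt{V_T}\,|F|_\rho$. Thus $|\tilde G-GU|_\rho\lesssim\delta$, and Step 3 gives

$$|\tilde G-G\Lambda|_\rho\lesssim\delta .$$

This series has no negative powers and $\rho\ge1$, so the same bound holds for $|\cdot|_{1/\rho}$. Multiplying by $\tilde L$ gives $|I-W\Lambda|_{1/\rho}\lesssim\delta$. In particular $|1-W_0^{ii}\Lambda^{ii}|\lesssim\delta$, and (8) yields $|1-(\Lambda^{ii})^2|\lesssim\delta$.

There is therefore a sign matrix $S$ with $\|\Lambda-S\|\lesssim\delta$. We conclude that $\operatorname{dist}(G,\tilde G)\le|\tilde G-GS|_\rho\lesssim\delta$. ∎

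### B.2 Proof of the upper bound in Theorem 4

Let $e^2=\sum_{k=0}^{2n-1}\|K_{\hat G}[k]-K_G[k]\|^2$ for the estimator (2). The distance is bounded on $\Theta_\kappa$, so by Lem. 7 it suffices to prove $\mathbb Ee^2\lesssim1$.

**The mean of the data.** For $t\ge k$, the state equation gives

$$\mathbb EZ[k]_t=\sum_{l=0}^{t-k}CA^{l+k}\big(B\operatorname{Cov}(u_{t-k-l})B^\top+Q\big)(CA^l)^\top+CA^{t+1}P(CA^{t+1-k})^\top+\mathbf 1_{k=0}R .$$

Write each $\operatorname{Cov}(u_t)$ as $D_t$ plus its time average, and extend the sum to all $l\ge0$. By (3),

$$\mathbb EZ[k]_t=K_G[k]_t+c_k+b_{k,t},\qquad \|c_k\|\lesssim1,\quad\|b_{k,t}\|\lesssim r^t,$$

where $c_k$ does not depend on $t$. This also holds for $t<k$, since $k<2n$ and all terms are bounded.

Optimality in (2) gives

$$e^2\le2\sum_{k=0}^{2n-1}\big\langle Z[k]-K_G[k],\,K_{\hat G}[k]-K_G[k]\big\rangle .$$

Each scalar entry of $K_{\hat G}[k]-K_G[k]$ sums to zero over $t$, so the constants $c_k$ drop out. We obtain

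$$e^2\lesssim e+\sum_{(\xi,f)}|\langle\xi,f\rangle|. \tag{9}$$

The sum has $2np^2$ terms. In each, $\xi\in\mathbb R^T$ is a scalar entry of some $Z[k]-\mathbb EZ[k]$, and $f$ is the same entry of $K_{\hat G}[k]-K_G[k]$.

**The possible directions $f$.** For the entry $(j,j')$ we have $f=\sum_i\tau^k\phi_i(\tau)\mathring s_i$, where

$$\phi_i(\zeta)=\sum_{l\ge0}\big(\hat G^{ji}_{l+k}\hat G^{j'i}_l-G^{ji}_{l+k}G^{j'i}_l\big)\zeta^l .$$

Put $\psi(\zeta)=\det(I-\zeta A\otimes A)\det(I-\zeta\hat A\otimes\hat A)$. By Cramer's rule, $\psi\phi_i$ is a polynomial of degree less than $2n^2$. Thus $g=\psi(\tau)f$ lies in the deterministic subspace

$$\mathcal S=\operatorname{span}\{\tau^l\mathring s_i:\ i\le m,\ 0\le l<2n^2+2n\},$$

and $\|g\|\lesssim\|f\|\le e$.

The coefficient of $\zeta^l$ in $1/\psi$ has modulus at most $\beta_l=\binom{l+2n^2-1}{l}r^{2l}$. These numbers are deterministic, and $\sum_l\beta_l=(1-r^2)^{-2n^2}$. Expanding $f=\psi(\tau)^{-1}g$ gives

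$$|\langle\xi,f\rangle|\lesssim e\sum_{l\ge0}\beta_l\,\big\|\operatorname{proj}_{\tau^l\mathcal S}\xi\big\| . \tag{10}$$

**The fluctuations.** By (3) and Young's convolution inequality, the covariance $\Sigma$ of $(y_1,\dots,y_T)$ satisfies $\|\Sigma\|_{\rm op}\lesssim1$. For a fixed unit vector $h$, the variable $\langle\xi,h\rangle$ is a centered quadratic form in this Gaussian vector, with a matrix of Frobenius norm at most one. Its variance is at most $2\|\Sigma\|_{\rm op}^2$. Hence

$$\mathbb E\big\|\operatorname{proj}_{\tau^l\mathcal S}\xi\big\|^2\lesssim\dim\mathcal S\lesssim1\qquad\text{for every }l.$$

Insert (10) into (9) and divide by $e$ where $e>0$. Minkowski's inequality then gives $\mathbb Ee^2\lesssim1$. ∎

### B.3 Proof of the lower bound in Theorem 4

Set $s_{i,t}=0$ for $t<0$. A *defect* is a sequence $(d_t)_{t\ge0}$ of one of the following types.

- **Type I.** $d_t=s_{1,t}-\gamma$, where $n=m=1$ and $\gamma\in[0,1]$.
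- **Type II.** $d_t=\alpha s_{i,t}+\beta s_{j,t-k}-\gamma$, where $i\ne j$, $0\le k\le\ell$, $\alpha^2+\beta^2=1$ and $|\gamma|\le2$.
- **Type III.** $d_t=(s_{i,t-k}-\gamma)-c(s_{i,t}-\gamma)$, where $1\le k\le\ell$, $c=\pm1$ and $\gamma\in[0,1]$.

For every $T$, some defect satisfies

$$\sum_{t<T}d_t^2\lesssim1+V_T. \tag{11}$$

Indeed, if $\Delta_T$ has one column, use Type I. Otherwise, take a pair of columns that attains $V_T$, and shift it so that the smaller lag is zero. Columns from different inputs give Type II. Columns from the same input have equal norms, so the minimizing coefficients can be taken to be $(1,\pm1)/\sqrt2$, which gives Type III. In each case $\gamma$ comes from the time averages. Replacing the cyclic delay by the ordinary one changes at most $\ell$ bounded terms.

**Lemma 11 (Hard instances).** There are $\kappa_0$ and $\epsilon_0>0$, depending only on the dimensions, with the following property. For each defect, there is a family of controllable and observable systems $\theta^\epsilon\in\Theta_{\kappa_0}$, $0\le\epsilon\le\epsilon_0$, with $P=0$ and $R=I$, such that for all $T$,

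$$\operatorname{dist}(G^\epsilon,G^0)\gtrsim\epsilon,\qquad\|\Sigma^\epsilon_T-\Sigma^0_T\|^2\lesssim\epsilon^2\Big(1+\sum_{t<T}d_t^2\Big).$$

Here $\Sigma^\epsilon_T$ is the covariance of $(y_1,\dots,y_T)$ under $\theta^\epsilon$.

*Proof.* We first build systems with $m+k$ states and an $m$-dimensional output $o_t$, without observation noise. In Type I, put $k=0$.

*Type I.* Let $o_{t+1}=\sqrt{1+\epsilon}\,u_t+w_t$, with $\operatorname{Var}w_t=1-\epsilon\gamma$. The outputs are independent, and their variances differ from those at $\epsilon=0$ by $\epsilon d_t$. The distance is $\sqrt{1+\epsilon}-1$.

*Type II.* Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis. Put

$$X=\beta\,\mathbf e_i\mathbf e_j^\top+\alpha\,\mathbf e_j\mathbf e_i^\top,\qquad J=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top,\qquad J_\epsilon=\int_0^\epsilon e^{aX}Je^{aX^\top}da .$$

Every diagonal matrix $\Lambda$ satisfies $X\Lambda+\Lambda X^\top=(\alpha\Lambda^{ii}+\beta\Lambda^{jj})J$. Integrating gives

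$$e^{\epsilon X}\Lambda e^{\epsilon X^\top}-\Lambda=(\alpha\Lambda^{ii}+\beta\Lambda^{jj})J_\epsilon .$$

Use $k$ states to delay input $j$, and let $u'_t$ be $u_t$ with its $j$th entry replaced by $u_{j,t-k}$. Define

$$o_{t+1}=e^{\epsilon X}u'_t+w_t,\qquad\operatorname{Cov}(w_t)=I-\gamma J_\epsilon .$$

This covariance is positive definite for small $\epsilon$, because $\|J_\epsilon\|\lesssim\epsilon$. The outputs are independent over time, and $\operatorname{Cov}(o_{t+1})$ differs from its value at $\epsilon=0$ by $d_tJ_\epsilon$. The off-diagonal part of $e^{\epsilon X}$ has norm $\epsilon+O(\epsilon^2)$, which gives the distance bound.

*Type III.* Let $o_{j,t+1}=u_{j,t}$ for $j\ne i$. For $\epsilon\le1/8$, define $a,b$ by

$$a\pm b=\sqrt{1+\epsilon^2\pm2\epsilon(c\gamma-\gamma-1)}.$$

Then

$$a^2+b^2=1+\epsilon^2,\qquad ab=\epsilon(c\gamma-\gamma-1),\qquad|b|\lesssim\epsilon. \tag{12}$$

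With independent standard Gaussian process noise $\omega_t$, let $o_{i,t+1}=g_t$, where

$$g_t=h_{t-k}-c\epsilon\,u_{i,t}+a\,\omega_t,\qquad h_t=\epsilon g_t+u_{i,t}+b\,\omega_t .$$

This channel has the $k+1$ states $(g_{t-1},h_{t-1},\dots,h_{t-k})$, all initially zero. Its entry of $G^\epsilon$ is $(\zeta^k-c\epsilon)/(1-\epsilon\zeta^k)$. The constant coefficient is $-c\epsilon$, so $\operatorname{dist}(G^\epsilon,G^0)\ge\epsilon$.

Let $\Gamma$ be the $k$-step delay on $\mathbb R^T$ with zero padding. Then $\Gamma\Gamma^\top=I-\Pi_k$, where $\Pi_k$ projects onto the first $k$ coordinates. As vectors in $\mathbb R^T$,

$$(I-\epsilon\Gamma)g=(\Gamma-c\epsilon I)u_i+(aI+b\Gamma)\omega .$$

Let $\Omega^\epsilon=\operatorname{Cov}(g)$, $D'=\operatorname{diag}(s_{i,t}-\gamma)_{t<T}$ and $F=\Gamma D'\Gamma^\top-cD'$. We have

$$\Omega^0=\Gamma D'\Gamma^\top+(\gamma+1)I-\gamma\Pi_k.$$

Expanding and using (12) gives

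$$\begin{aligned}(I-\epsilon\Gamma)(\Omega^\epsilon-\Omega^0)(I-\epsilon\Gamma)^\top={}&\epsilon(\Gamma F+F\Gamma^\top)-\epsilon^2(\Gamma F\Gamma^\top+cF)\\&+\big((\gamma+1)\epsilon^2-b^2\big)\Pi_k\\&+\gamma\big[(I-\epsilon\Gamma)\Pi_k(I-\epsilon\Gamma)^\top-\Pi_k\big].\end{aligned}$$

Since $\|(I-\epsilon\Gamma)^{-1}\|_{\rm op}\le2$, we get $\|\Omega^\epsilon-\Omega^0\|\lesssim\epsilon(1+\|F\|)$. The matrix $F$ is diagonal. Its entries are $d_t$ for $t\ge k$ and have modulus at most one for $t<k$. This proves the covariance bound.

*Completing the systems.* In each case, delay the first output by $\ell-k$ further noiseless states. Append $p-m$ zero outputs, and add observation noise with $R=I$. These operations preserve the distance and do not increase the norm of the covariance difference.

The result has $n$ states. The minor of $\zeta G^\epsilon$ on its first $m$ rows is a nonzero multiple of $\zeta^n$ in Types I and II. In Type III it is $\zeta^{n-k}(\zeta^k-c\epsilon)/(1-\epsilon\zeta^k)$. It has degree $n$ in all cases, so the realization is minimal.

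All six matrices are bounded in terms of the dimensions. The eigenvalues of $A$ are zero or $k$th roots of $\epsilon$. For small $\epsilon_0$, we have $\sigma_{\min}(G^\epsilon)\ge1/2$ on the unit circle. Hence all these systems lie in one class $\Theta_{\kappa_0}$. ∎

To finish the proof of Thm. 4, take a defect satisfying (11), and let $\epsilon=c_0(1+V_T)^{-1/2}$ for a small constant $c_0$. By Lem. 11 and (1), the divergence between the output laws of $\theta^\epsilon$ and $\theta^0$ is at most $1/2$. The two-point bound gives a minimax error $\gtrsim\epsilon^2$. ∎

### B.4 Proof of Theorem 5

If there is a two-term relation, normalize its coefficient array $a$. Centering can only decrease a sum of squares about a constant, and the cyclic convention affects at most $\ell$ terms. Hence $\|\Delta_Ta\|$ is bounded in $T$, and so is $V_T$.

Conversely, suppose $V_T$ is bounded along a subsequence, and choose defects by (11). Along a further subsequence, their type, indices and sign $c$ are constant, and their real parameters converge. By Fatou's lemma, the limiting defect is square summable, so it gives a two-term relation.

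If there is no relation, we therefore have $V_T\to\infty$. Use (2) with $\kappa=\kappa_T\to\infty$ growing so slowly that the upper bound of Thm. 4 tends to zero. Each system satisfying Assum. 2 eventually lies in $\Theta_{\kappa_T}$, which proves consistency.

If there is a relation, the preceding argument gives a square-summable defect. Apply Lem. 11 to it. By (1), both divergences between $\theta^{\epsilon_0}$ and $\theta^0$ are bounded in $T$, so the laws of the infinite trajectories are mutually absolutely continuous. An estimator consistent at both systems would converge almost surely under both laws along a common subsequence. Its limit would be at distance zero from both systems, which is impossible. ∎

### B.5 Proof of Theorem 8

Write $s_t=s_{1,t}$, $s_{-1}=1$ and $b=\sqrt{1-a^2}$. Realize the filter as

$$\phi_{t+1}=a\phi_t+bu_{1,t},\qquad u'_t=b\phi_t-au_{1,t},\qquad\phi_0\sim\mathcal N(0,1),$$

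where $u'_t$ enters $\theta$ as its first input. Without the filter, $u'_t=u_{1,t}$.

Let $\omega$ collect $x_0$, all process and observation noises, the standardized inputs $u_{i,t}/\sqrt{s_{i,t}}$ for $i\ge2$, and the random seed of the policy. Its law is the same in all the models. The outputs and variances up to time $t$ are functions of $(\omega,u'_0,\dots,u'_{t-1})$, and these functions are also the same in all the models. By data processing, it suffices to bound the divergences between the laws of $(\omega,u')$.

**Conditional laws.** Let $\mathcal F_t$ be generated by $(\omega,u'_0,\dots,u'_{t-1})$, so that $s_t$ is $\mathcal F_t$-measurable. We show by induction, as in the Kalman filter, that $\phi_t$ given $\mathcal F_t$ is $\mathcal N(\mu_t,\pi_t)$, starting from $\mu_0=0$ and $\pi_0=1$.

Given $\mathcal F_t$, the input $u_{1,t}\sim\mathcal N(0,s_t)$ is independent of $\phi_t$. Therefore

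$$u'_t\mid\mathcal F_t\sim\mathcal N(b\mu_t,\lambda_t),\qquad\lambda_t=b^2\pi_t+a^2s_t .$$

Gaussian conditioning on $u'_t$ then gives

$$\frac1{\pi_{t+1}}=\frac{b^2}{s_t}+\frac{a^2}{\pi_t},\qquad\mu_{t+1}=a\mu_t+\frac{ab(\pi_t-s_t)}{\lambda_t}\,(u'_t-b\mu_t). \tag{13}$$

In particular, $\pi_t,\lambda_t\in[\sigma,1]$. The conditional law of $u'_t$ is $\mathcal N(0,s_{t-1})$ when $a=0$, and it is $\mathcal N(0,s_t)$ without the filter.

**Comparing the variances.** Put $h_t=1/\pi_t-1/s_t$ and $h_{-1}=0$. By (13), $1/\pi_t=1/s_{t-1}+a^2h_{t-1}$, so

$$h_t=a^2h_{t-1}+\frac1{s_{t-1}}-\frac1{s_t}.$$

Young's inequality gives, on every sample path,

$$\sum_{t\ge0}h_t^2\le\frac{1+N}{\sigma^4(1-a^2)^2}. \tag{14}$$

All variances are at most one, so $|\pi_t-s_t|\le|h_t|$ and $|\pi_t-s_{t-1}|\le a^2|h_{t-1}|$. Hence

$$|\lambda_t-s_t|\le|h_t|,\qquad|\lambda_t-s_{t-1}|\le a^2\big(|h_t|+|h_{t-1}|\big). \tag{15}$$

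**Comparing the means.** Under $\theta_a$, the innovation $u'_t-b\mu_t$ has conditional mean zero and conditional variance $\lambda_t$. By (13),

$$\mathbb E\mu_{t+1}^2\le a^2\,\mathbb E\mu_t^2+\sigma^{-1}a^2b^2\,\mathbb Eh_t^2.$$

Unrolling this recursion gives

$$\sum_t\mathbb E\mu_t^2\le\sigma^{-1}a^2\sum_t\mathbb Eh_t^2. \tag{16}$$

**Summing the divergences.** For $\lambda,s\ge\sigma$,

$$\mathrm{KL}\big(\mathcal N(\mu,\lambda)\,\|\,\mathcal N(0,s)\big)\le\frac{\mu^2}{2\sigma}+\frac{(\lambda-s)^2}{2\sigma^2}.$$

The chain rule and (14)–(16) give both divergence bounds at every finite horizon. They pass to the infinite record because its divergence is the supremum over finite horizons.

For the minimax claim, take a noiseless system $\theta$ with $n-1$ states, $A=0$ and $G=\binom{I_m}{0}$. For $0\le a\le1/2$, the systems $\theta_a$ lie in one class $\Theta_\kappa$. Comparing constant coefficients shows that $\theta_a$ is at distance at least $a$ from $\theta_0$. Choose $a$ to be a small multiple of $(1+N)^{-1/2}$, depending on $\sigma$, and apply the two-point bound. ∎
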